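# A square law for class-based PCA layers on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density matrix network (DMN) replaces a trained layer with the principal components of each class. We ask how much accuracy this costs. We consider one ReLU layer with zero biases and a linear readout, and two centered Gaussian classes in $d$ dimensions with covariances bounded by the identity. Let $D$ be the squared Frobenius distance between the covariances, assumed to be at most a small multiple of $d$. With $2N$ inputs per class, we show that the worst-case error exponent of the DMN is $\min(N,d)\,D^2/d^2$, up to constant factors. For $N\le d$, no learning method has a worst-case exponent of larger order. Beyond that point the DMN saturates: it needs $D\gg\sqrt d$ even with unlimited data, although $D\gg1$ suffices to separate the classes. The same barrier holds for every rotation-symmetric rule that computes orthonormal filters from each class separately. When the covariances are known and well conditioned, symmetric whitening of each class removes the barrier and attains the order of the Bayes exponent without training.

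---

The first layers of a neural network can often be computed instead of trained. PCANet [2] and the Saak transform [3] use principal component analysis (PCA) of unlabeled inputs for this purpose. Dehmamy, Rohani and Katsaggelos [1] argued from the dynamics of stochastic gradient descent (SGD) that the PCA should be done class by class. Their DMN takes eigenvectors of each class's second-moment matrix as filters, sets the biases to zero and applies ReLU. In their experiments it was competitive with SGD while using only part of the data. In one test, raising the fraction of data used from 0.2 to 0.7 left the accuracy essentially unchanged.

However, each filter of a DMN is computed from one class, while the task is to tell classes apart. How much of the difference between two classes can such filters deliver to the classification layer?

Existing results do not settle this. Classical class-wise PCA classifiers [4] square the projections, and we will see that ReLU behaves very differently. The Fukunaga–Koontz transform [5] and the spectral layers of Dandi et al. [6] use both classes to compute each filter. Lartigue and Mukherjee [7] showed that projecting on the leading unlabeled principal components can erase a covariance difference. The closest work is that of Ghorbani, Mei, Misiakiewicz and Montanari [8]. For two centered Gaussian classes with $D=O(1)$ and unlimited data, they computed the squared loss of layers with independent Gaussian filters, and of linearized and fully optimized quadratic networks. We borrow their use of Hermite expansions. We need, in addition, to treat filters that depend on the data and to bound exponentially small error probabilities for all readouts at once.

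We first show that, for close and well-conditioned classes, a single sum controls the error of a DMN without nearly parallel filters. We then estimate this sum and find a square law: the DMN turns a separation $D/d$ per dimension into an error exponent $(D/d)^2$ per filter, and in the worst case no more. Finally, we compare the DMN with the best possible classifier and give two directly computed layers that avoid the loss.

## A word on what a filter can see

We begin with the intuition. The mean output of a ReLU unit on centered Gaussian data depends only on the variance along its filter. Suppose one class is an ellipse and the other is the same ellipse tilted by a small angle $\theta$. The covariances differ at order $\theta$, but the variances along the axes of either ellipse differ only at order $\theta^2$. With $d/2$ such planes we have $D\sim d\theta^2$, while the squared variance differences seen by the filters add up to $d\theta^4\sim D^2/d$.

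This does not yet imply a loss. The Bayes rule compares two quadratic forms, and each is a weighted sum of squared class-based principal components. The two sums fluctuate strongly, but their fluctuations almost cancel. ReLU outputs also contain a fourth Hermite component, and these components cannot cancel unless some filters are nearly parallel. The main work below is to turn this residual noise into a lower bound on the error.

## Setup and notation

The classes $c=1,2$ are equally likely. Inputs of class $c$ have law $P_c=\mathcal N(0,\rho_c)$ on $\mathbb R^d$, where $d\ge2$ and the density matrices satisfy $\rho_c\preceq I$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle A,B\rangle=\operatorname{Tr}A^TB$. The letters $\kappa,K$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The standard inequalities we use are listed in SI 1.

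| Symbol | Meaning |
|---|---|
| $\Delta$ | $\rho_1-\rho_2$, assumed nonzero |
| $D$ | separation $\lVert\Delta\rVert_F^2$, at most $d$ |
| $2N$ | number of independent training inputs per class |
| $\hat\rho_c$ | average of $xx^T$ over the first $N$ inputs of class $c$ |
| $\psi_l$ | filters, of unit length |
| $v_{cl}$ | $\psi_l^T\rho_c\psi_l$ |
| $\delta_l$ | $v_{1l}-v_{2l}$ |
| $\beta$ | $\sqrt{2/\pi}$ |

### Layers

A layer has outputs $h_l(x)=\max\{0,\psi_l\cdot x\}$. The filters of the **DMN** are the eigenvectors of $\hat\rho_1$ and $\hat\rho_2$ with nonzero eigenvalue, under any sign convention. They form two orthonormal families, so

$$\sum_l\psi_l\psi_l^T\preceq2I.\tag{1}$$

Following a suggestion in [1], we call a DMN **pruned at cutoff $\mu<1$** if filters have been discarded until $|\psi_l\cdot\psi_j|\le\mu$ for all $l\ne j$.

A **symmetric class-wise rule** produces one orthonormal family for each class, subject to two conditions. Up to signs and order, the two families are independent, and the law of family $c$ is unchanged by every orthogonal map that preserves $\rho_c$. Any rotation-equivariant algorithm that is run separately on each class and returns orthonormal filters qualifies. Examples are the DMN, its truncation to leading eigenvectors as in [1], and PCA of the exact $\rho_c$ with ties broken uniformly at random.

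### Readout and error

With two classes, a softmax layer thresholds a linear combination of the $h_l$. Since $\max\{0,z\}=(z+|z|)/2$, this combination has the form

$$f(x)=w\cdot x+\sum_la_l|\psi_l\cdot x|.\tag{2}$$

Our lower bounds allow arbitrary $w$, $a$ and threshold $b$. Thus they also cover layers that contain both signs of each filter. The error is $\frac12P_1(f\le b)+\frac12P_2(f>b)$, and the expected error is its average over the training set and any other randomness.

Our upper bounds use the **centroid readout**. It averages $h$ over the last $N$ inputs of each class and assigns $x$ to the class whose average is nearer to $h(x)$.

## Visibility and the error of a layer

Define the **visibility** of a layer as $V=\sum_l\delta_l^2$.

**Theorem 1.** *Fix a layer whose filters form at most two orthonormal families.*

*(a) If there are at most $2N$ filters, the centroid readout has expected error at most $Ke^{-\kappa V}$.*

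*(b) For $\lambda,\mu\in(0,1)$ there are $\eta,\kappa,K>0$, depending only on $\lambda$ and $\mu$, with the following property. Suppose that $\lambda I\preceq\rho_c\preceq I$, that $\|\Delta\|\le\eta$, and that $|\psi_l\cdot\psi_j|\le\mu$ for $l\neq j$. Then every readout (2), with any threshold, has error at least $\kappa e^{-KV}$.*

The condition on $\Delta$ concerns only its operator norm, so it allows $D$ of order $d$. For every such pair, the theorem determines the error exponent of a pruned DMN up to constants.

### Proof of (a)

The class means of the outputs are $\bar h_{cl}=\sqrt{v_{cl}/2\pi}$. Since $v_{cl}\le1$, their distance $r=\|\bar h_1-\bar h_2\|$ satisfies $r^2\ge V/8\pi$. By (1), $h$ is $\sqrt2$-Lipschitz.

The distance from an estimated centroid to $\bar h_c$ has mean at most $\sqrt2$, because there are at most $2N$ outputs, each of variance at most one. This distance is a $\sqrt{2/N}$-Lipschitz function of the underlying standard Gaussians. Hence both centroids are accurate to within $4$, except with probability $2e^{-N}$.

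Suppose they are, and that $r\ge32$. Let $e$ be the unit vector pointing from the first estimated centroid to the second. An input of class 1 is misclassified only if

$$e\cdot(h(x)-\bar h_1)\ge r/2-8\ge r/4,$$

which has probability at most $e^{-r^2/64}$. Class 2 is treated in the same way. Since $V\le2N$, the term $2e^{-N}$ is absorbed in the bound. For $r<32$ the claim holds by enlarging $K$. ∎

### Proof of (b)

The idea is to randomize the variance along each filter. This leaves the density matrices unchanged, but it lowers the mean outputs because the square root is concave. We will use it to reverse the order of the two class means of $f$, at a cost $e^{KV}$ in probability.

A constant readout has error $1/2$, so we may assume $\|w\|^2+\|a\|^2=1$. We may also assume $\mu\ge1/2$. Define $T_{lj}=(\psi_l\cdot\psi_j)^4$ for $l\ne j$ and $T_{ll}=0$. By (1), $\sum_{j\ne l}(\psi_l\cdot\psi_j)^2\le1$. So the symmetric matrix $T$ has row sums at most $\mu^2$, and its norm is at most $\mu^2$ on both $\ell^2$ and $\ell^\infty$.

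Put $\omega=(1+\mu^{-2})/2$, so that $\omega>1$ and $\omega\mu^2<1$. Choose $s_*\in(0,\lambda/8]$ such that $v^{-3/2}$ varies by a factor of at most $\omega$ on every subinterval of $[\lambda/2,2]$ of length at most $5s_*$. Let $|\delta|$ be the vector with entries $|\delta_l|$, and set

$$y=\frac{12}{\sqrt\lambda}\sum_{k\ge0}(\omega T)^k|\delta|,\qquad\text{so that}\qquad y-\omega Ty=\frac{12}{\sqrt\lambda}|\delta|.\tag{3}$$

Then $y\ge0$, $\|y\|^2\le KV$ and $\|y\|_\infty\le K\|\Delta\|$. Choose $\eta\le s_*$ small enough that $s_l:=\sqrt{y_l}\le s_*$ for all $l$.

Let $S_1=\{l:a_l>0\}$ and $S_2=\{l:a_l\le0\}$. Draw independent uniform signs $\epsilon_j$, and let $Q_c$ be the mixture over these signs of the centered Gaussians with covariance

$$\rho_c+\sum_{j\in S_c}\epsilon_js_j\psi_j\psi_j^T.\tag{4}$$

By (1), these matrices lie between $\frac\lambda2I$ and $2I$. The variance along $\psi_l$ is $v_{cl}+\zeta_{cl}$, where

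$$\zeta_{cl}=\sum_{j\in S_c}\epsilon_js_j(\psi_l\cdot\psi_j)^2,\qquad \mathbb E\zeta_{cl}=0,\qquad|\zeta_{cl}|\le2s_*.$$

For fixed $l$, all values of $v_{1l}+\zeta_{1l}$ and $v_{2l}+\zeta_{2l}$ lie in one interval of length at most $5s_*$. Let $\gamma_l\ge1/23$ be the minimum of $\frac18v^{-3/2}$ on that interval. Taylor's formula gives, for both classes,

$$\gamma_l\,\mathbb E\zeta_{cl}^2\le\sqrt{v_{cl}}-\mathbb E\sqrt{v_{cl}+\zeta_{cl}}\le\omega\gamma_l\,\mathbb E\zeta_{cl}^2.$$

Let $l\in S_c$ and let $c'$ be the other class. Then $\mathbb E\zeta_{cl}^2\ge y_l$ and $\mathbb E\zeta_{c'l}^2\le(Ty)_l$. Using (3),

$$\mathbb E\sqrt{v_{cl}+\zeta_{cl}}-\mathbb E\sqrt{v_{c'l}+\zeta_{c'l}}\le\frac{|\delta_l|}{2\sqrt\lambda}-\gamma_l(y-\omega Ty)_l\le0.$$

Since $\mathbb E_{Q_c}f=\beta\sum_la_l\,\mathbb E\sqrt{v_{cl}+\zeta_{cl}}$, the choice of $S_1$ and $S_2$ yields

$$\mathbb E_{Q_1}f\le\mathbb E_{Q_2}f.\tag{5}$$

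We need two further facts. The fourth Hermite component forces $f$ to fluctuate on both sides of its mean (SI 2):

$$Q_c(f>\mathbb E_{Q_c}f)\ge\kappa,\qquad Q_c(f<\mathbb E_{Q_c}f)\ge\kappa.\tag{6}$$

Also, every event $\mathcal A$ satisfies (SI 3)

$$Q_c(\mathcal A)^2\le e^{KV}P_c(\mathcal A).\tag{7}$$

If $b\ge\mathbb E_{Q_1}f$, then (6) gives $Q_1(f\le b)\ge\kappa$. Otherwise (5) and (6) give $Q_2(f>b)\ge\kappa$. In either case (7) shows that the error is at least $\kappa e^{-KV}$. ∎

## The square law

**Theorem 2.** *(a) For every pair with $\rho_c\preceq I$ and every $N$, the DMN with the centroid readout has expected error at most*

$$K\exp\left[-\kappa\min(N,d)\,D^2/d^2\right].$$

*(b) There is an absolute $\kappa_0>0$ such that, for each $0<D\le\kappa_0d$, some pair with separation $D$ and $\frac15I\preceq\rho_c\preceq I$ has the following property. Every symmetric class-wise rule with at most $m\le d$ filters per class has expected error at least*

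$$\kappa\exp\left[-Km\,D^2/d^2\right].$$

*This holds for every readout (2), even one chosen with knowledge of $\rho_1$ and $\rho_2$.*

For the DMN we have $m=\min(N,d)$, so the bounds match. In particular, for $N\ge d$ and $D\le\kappa_0d$, its worst-case error tends to zero if and only if $D/\sqrt d\to\infty$.

### Visibility of the DMN

We prove (a). Let $\hat\lambda_{cj}$ be the nonzero eigenvalues of $\hat\rho_c$, and let $\delta_{cj}$ be the variance differences along the corresponding filters. By Cauchy–Schwarz,

$$\langle\hat\rho_1-\hat\rho_2,\Delta\rangle=\sum_j\hat\lambda_{1j}\delta_{1j}-\sum_j\hat\lambda_{2j}\delta_{2j}\le\sqrt V\left(\|\hat\rho_1\|_F^2+\|\hat\rho_2\|_F^2\right)^{1/2}.\tag{8}$$

This does not require any sample eigenvector to be close to a true one. Put $m=\min(N,d)$. Except with probability $4e^{-\kappa ND}+2e^{-(N+d)/2}$, we have (SI 4)

$$\langle\hat\rho_1-\hat\rho_2,\Delta\rangle\ge D/2,\qquad\|\hat\rho_c\|_F^2\le144\,d^2/m.\tag{9}$$

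Then (8) gives $V\ge mD^2/(1152\,d^2)$. We apply Theorem 1(a) conditionally on the first half of the training set. Since $D\le d$, the exponent $mD^2/d^2$ is at most $\min(N,ND)$, so the exceptional probability is absorbed. ∎

### A tilted principal subspace

We prove (b). First let $d=2p$, fix a $p\times p$ orthogonal matrix $O$, and define

$$J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad X=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\qquad\Sigma_t=\tfrac12I+\tfrac14J+tX.\tag{10}$$

Take $\rho_1=\Sigma_0$ and $\rho_2=\Sigma_t$ with $2pt^2=D$. Then $\Delta=-tX$. For small $\kappa_0$, this pair meets the conditions on $\rho_c$ and $\Delta$ in Theorem 1(b), with $\lambda=1/5$ and $\mu=1/2$. It remains to bound the visibility and the overlaps of the filters.

Consider the class with density matrix $\Sigma_{t'}$, where $t'\in\{0,t\}$. We have $J^2=X^2=I$ and $JX=-XJ$. Hence $\Sigma_{t'}=\frac12I+\nu R$, where $\nu=\sqrt{1/16+t'^2}$ and $R=(J/4+t'X)/\nu$ is a reflection. Its eigenspaces $E_\pm$ both have dimension $p$. The matrix $X'=X-(t'/\nu)R$ satisfies $X'R=-RX'$ and $X'^2=(1-t'^2/\nu^2)I$. Thus it exchanges $E_+$ and $E_-$ and has norm at most one.

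By symmetry, we may apply independent Haar orthogonal maps of $E_+$ and $E_-$ to the filters of this class without changing their law up to signs and order. Given the original family, each filter then becomes $\psi=\alpha_+u_++\alpha_-u_-$. Here $\alpha_+^2+\alpha_-^2=1$, and $u_\pm$ are independent uniform unit vectors of $E_\pm$. Therefore

$$\psi^TX\psi=\frac{t'}{\nu}(\alpha_+^2-\alpha_-^2)+2\alpha_+\alpha_-\,u_+^TX'u_-.\tag{11}$$

The first term is at most $4t$ in absolute value. The second has mean zero and variance at most $1/p$. Summing over both classes,

$$\mathbb EV\le2m\,(16t^4+t^2/p)\le K(mD^2/d^2+1).$$

For the overlaps, fix a filter $\psi'$ of class 2 and randomize the independent family of class 1. Since $\mathbb E(u_\pm\cdot\psi')^6\le15/p^3$, we get $\mathbb E(\psi\cdot\psi')^6\le K/d^3$. There are at most $d^2$ such pairs. So all overlaps are at most $1/2$, except with probability $K/d$.

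Thus, for $d$ above an absolute constant, with probability at least $1/2$ the overlaps are at most $1/2$ and $V\le K(mD^2/d^2+1)$. Theorem 1(b) gives the claim. For the remaining $d$, the divergence $\mathrm{KL}(P_2\|P_1)$ is bounded, and every classifier has error at least $\kappa$ by SI 1(iv).

For $d=2p+1$, append a coordinate $e$ with $Je=e$ and $Xe=0$. Rotations that fix $e$ give (11) with $\alpha_+^2+\alpha_-^2\le1$. In the overlap estimate, include $e$ in the eigenspace $E_+$ of $\rho_1$. The rest is unchanged. ∎

### Random pairs and unlabeled PCA

The repeated eigenvalues in (10) are not essential. For a pruned DMN, the same loss occurs on random pairs, whose eigenvalues are simple.

Let $W,W'$ be independent symmetric Gaussian matrices whose entries on and above the diagonal are independent and centered, with variance $2/d$ on the diagonal and $1/d$ off it. Put

$$W_1=W,\qquad W_2=\cos\theta\,W+\sin\theta\,W',\qquad\rho_c=\tfrac12I+\tfrac1{10}W_c.$$

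**Corollary 3.** *Fix a cutoff $\mu\in(0,1)$. Let $d$ be sufficiently large and $0<\theta\le\theta_0(\mu)$. With probability at least $0.99$, we have $\frac15I\preceq\rho_c\preceq I$, and every readout of the pruned DMN built from the exact $\rho_c$ has error at least $\kappa e^{-KD^2/d}$. The constants depend only on $\mu$.*

*Proof.* The difference $W_1-W_2$ has the law of $2\sin(\theta/2)W$. With probability tending to one, $\|W\|\le3$ and $\|W\|_F^2\ge d/2$. Hence, with probability tending to one, $\frac15I\preceq\rho_c\preceq I$, $\|\Delta\|\le\theta$ and $D\ge\kappa d\theta^2$.

For an eigenvector $\psi$ of $W$ with eigenvalue $\xi$, we have $10\delta=(1-\cos\theta)\xi-\sin\theta\,\psi^TW'\psi$. Given $W$, the last factor is $\mathcal N(0,2/d)$. The pair $(W_1,W_2)$ is exchangeable and $\mathbb E\|W\|_F^2=d+1$. So, before pruning,

$$\mathbb EV=\tfrac1{50}\left[(1-\cos\theta)^2(d+1)+2\sin^2\theta\right]\le K(d\theta^4+1).$$

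Pruning only lowers $V$. Markov's inequality and Theorem 1(b) finish the proof. ∎

Theorem 1 also shows what the labels contribute. Take the pair $\Sigma_t,\Sigma_{-t}$ with $t$ a small constant. The pooled density matrix is $\Sigma_0$, and each of its eigenvectors has $\psi^TX\psi=0$. A layer built by exact unlabeled PCA therefore has $V=0$. Its error is at least $\kappa$, even though it keeps all components and $D$ is of order $d$.

## Layers that avoid the loss

### Contrasting the classes

To judge the DMN we need the limit set by the data. We call the layer whose filters are the eigenvectors of $\hat\Delta=\hat\rho_1-\hat\rho_2$ with nonzero eigenvalue the **contrast layer**. It uses the label-weighted moment of [6] and is close in spirit to [5]. The following rate is only a benchmark, and we claim no novelty for it. Its lower bound is a second-moment calculation of the kind used in covariance testing [9].

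**Proposition 4.** *Let $\mathcal E=\min(D,\,ND^2/d^2)$. For every pair with $\rho_c\preceq I$, the contrast layer with the centroid readout has expected error at most $Ke^{-\kappa\mathcal E}$. If $D\le\kappa_0d$, every learning method has expected error at least $\frac14e^{-K\mathcal E}$ on some pair with separation $D$ and $\frac15I\preceq\rho_c\preceq I$.*

*Proof.* As in (8), $\langle\hat\Delta,\Delta\rangle\le\sqrt V\|\hat\Delta\|_F$. Except with probability $Ke^{-\kappa ND}+Ke^{-d/2}$, we have both (9) and $\|\hat\Delta\|_F^2\le K(D+d^2/N)$ (SI 4). Then $V\ge\kappa\mathcal E$, and Theorem 1(a) applies. The exceptional probability is absorbed because $\mathcal E\le D\le d$. The lower bound is proved in SI 5. ∎

For $D\le\kappa_0d$, the worst-case exponents are therefore as follows, up to constant factors.

| Training inputs | DMN | Best learning method |
|---|---|---|
| $N\le d$ | $ND^2/d^2$ | $ND^2/d^2$ |
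| $d\le N\le d^2/D$ | $D^2/d$ | $ND^2/d^2$ |
| $N\ge d^2/D$ | $D^2/d$ | $D$ |

### Rotating the components back

The contrast layer needs an eigendecomposition for every pair of classes. With exact density matrices, one per class is enough. We rescale the principal components and rotate them back to the input coordinates, so that the filters of class $c$ are the rows of $\pm\rho_c^{-1/2}$. This is symmetric, or ZCA, whitening [10]. Huang et al. [11] made the same change to cure an instability of PCA in normalization layers. Here it gives similar classes nearly parallel filters, whose fluctuations can cancel.

**Theorem 5.** *Consider any number of centered Gaussian classes with known density matrices $\frac15I\preceq\rho_c\preceq I$. Assign $x$ to the class that minimizes*

$$F_c(x)=\|\rho_c^{-1/2}x\|_1+\tfrac\beta2\log\det\rho_c.$$

*This is a linear readout of a zero-bias ReLU layer with $2d$ units per class. Its error on class $c$ is at most $\sum_{c'\ne c}\exp(-\kappa\|\rho_c-\rho_{c'}\|_F^2)$.*

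For two such classes $\mathrm{KL}(P_2\|P_1)\le KD$. So, by SI 1(iv), this exponent has the same order as that of the Bayes rule on every pair.

*Proof.* It suffices to bound $P_1(F_2\le F_1)$. Put $B_c=\rho_c^{1/2}$, $G=B_1-B_2$, $A=B_2^{-1}B_1$ and $M=A-I=B_2^{-1}G$. Write $x=B_1g$ with $g$ standard Gaussian. Since $\|Ag\|_1\ge\operatorname{sgn}(g)^TAg$,

$$F_2-F_1\ge Y+\beta(\operatorname{Tr}M-\log\det A),\qquad Y=\operatorname{sgn}(g)^TMg-\beta\operatorname{Tr}M.$$

The matrix $A$ is similar to $B_2^{-1/2}B_1B_2^{-1/2}$, so its eigenvalues lie in $[5^{-1/2},5^{1/2}]$. On this interval $\xi-1-\log\xi\ge\kappa(\xi+\xi^{-1}-2)$. Therefore

$$\operatorname{Tr}M-\log\det A\ge\kappa\operatorname{Tr}(A+A^{-1}-2I)=\kappa\|B_2^{-1/2}GB_1^{-1/2}\|_F^2\ge\kappa\|G\|_F^2.$$

We have $\|M\|\le\sqrt5$ and $\|M\|_F^2\le5\|G\|_F^2$. By SI 6, $\mathbb Ee^{uY}\le\exp(Ku^2\|G\|_F^2)$ for $|u|\le\kappa$. Chernoff's bound gives $P_1(F_2\le F_1)\le\exp(-\kappa\|G\|_F^2)$. Finally, $\Delta=B_1G+GB_2$, so $D\le4\|G\|_F^2$. ∎

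## Discussion

In the Gaussian model, the two observations reported in [1] have precise worst-case counterparts. With at most about $d$ inputs per class, no trained network improves on the order of the DMN's error exponent. With more inputs, that order stops growing. The second fact is a limitation, because the additional data remain informative until $N$ is of order $d^2/D$.

Our results concern one fully connected layer with zero biases, and we have not optimized the constants. They do not describe the solutions found by SGD. Whether further DMN layers can overcome the $\sqrt d$ barrier remains open.

---

# Supplemental Information

## SI 1. Standard facts

(i) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$. The same holds for a function of independent signs if flipping sign $j$ changes it by at most $L_j$, where $\sum L_j^2\le L^2$ [12].

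(ii) For standard Gaussian $g$ and symmetric $H$, the probability that $|g^THg-\operatorname{Tr}H|>u$ is at most $2\exp[-\kappa\min(u^2/\|H\|_F^2,\,u/\|H\|)]$ [13].

(iii) An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+u$, except with probability $e^{-u^2/2}$. For $N\ge d$, its least singular value is at least $\sqrt N-\sqrt d-u$, with the same exceptional probability. The norm of the matrix $W$ in Corollary 3 tends to $2$ in probability [14].

(iv) Any test between two equally likely laws $P,Q$ has error at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ [15].

(v) Let $\phi_A$ be the density of $\mathcal N(0,I+A)$. For symmetric $A,B$ of norm less than one, Gaussian integration gives $\int\phi_A\phi_B/\phi_0=\det(I-AB)^{-1/2}$.

## SI 2. Fluctuations of a readout

We prove (6), with constants depending on $\lambda$ and $\mu$. Condition on the signs. Then $x=\Sigma^{1/2}g$, where $\Sigma$ is the matrix (4). Put $v_l=\psi_l^T\Sigma\psi_l$ and $e_l=\Sigma^{1/2}\psi_l/\sqrt{v_l}$.

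The degree-one Hermite component of $f$ is $w\cdot x$, whose variance is at least $\lambda\|w\|^2/2$. The coefficient of $\mathrm{He}_4(z)=z^4-6z^2+3$ in $|z|$ is $-\beta/24$. Also, $\mathbb E[\mathrm{He}_4(e_l\cdot g)\mathrm{He}_4(e_j\cdot g)]=24(e_l\cdot e_j)^4$. With $\tilde a_l=a_lv_l^{-3/2}$, the degree-four component therefore has variance

$$\frac{\beta^2}{24}\Big\|(\Sigma^{1/2})^{\otimes4}\sum_l\tilde a_l\psi_l^{\otimes4}\Big\|^2\ge\frac{\beta^2}{24}\Big(\frac\lambda2\Big)^4\tilde a^T(I+T)\tilde a\ge\kappa\|a\|^2.$$

The last step uses $\|T\|\le\mu^2<1$ and $v_l\le2$. Components of different degree are orthogonal, so $\operatorname{Var}(f\mid\epsilon)\ge\kappa$. Hence $\operatorname{Var}_{Q_c}f\ge\kappa$.

Next we bound the fourth moment. By (1), $f$ is $\sqrt3$-Lipschitz in $x$. So SI 1(i) bounds the fourth moment of $f-\mathbb E[f\mid\epsilon]$ by $K$.

Flipping $\epsilon_j$ changes $\mathbb E[f\mid\epsilon]=\beta\sum_la_l\sqrt{v_{cl}+\zeta_{cl}}$ by at most $L_j=K\sum_l|a_l|(\psi_l\cdot\psi_j)^2$. The symmetric matrix of squared overlaps has row sums at most $2$, so $\sum_jL_j^2\le K$. Applying SI 1(i) again, we find that $Z=f-\mathbb E_{Q_c}f$ satisfies $\mathbb EZ^4\le K$.

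Since $Z$ is centered, Hölder's inequality gives

$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb E\max\{0,Z\}\le2\sqrt{\mathbb EZ^2\;Q_c(Z>0)}.$$

Thus $Q_c(Z>0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)\ge\kappa$. The same argument applies to $-Z$. ∎

## SI 3. Cost of randomizing the variances

We prove (7). By (1), the matrix $\rho_c-\frac\lambda2\sum_{j\in S_c}\psi_j\psi_j^T$ is positive semidefinite. Let $x_0$ be a centered Gaussian with this covariance, and put $x=x_0+\sum_{j\in S_c}z_j\psi_j$, with all terms independent.

If $z_j\sim\mathcal N(0,\lambda/2)$, then $x\sim P_c$. If instead $z_j$ is the equal mixture of $\mathcal N(0,\lambda/2\pm s_j)$, then $x\sim Q_c$. Put $u_j=2s_j/\lambda\le1/4$. By SI 1(v), the likelihood ratio of the second law of $z_j$ to the first has second moment

$$\tfrac12\left[(1-u_j^2)^{-1/2}+(1+u_j^2)^{-1/2}\right]\le1+u_j^4.$$

The joint likelihood ratio therefore has second moment at most $\exp(K\|y\|^2)\le e^{KV}$. Cauchy–Schwarz gives (7). ∎

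## SI 4. Fluctuations of the sample density matrices

The quantity $\langle\hat\rho_c,\Delta\rangle$ is a Gaussian quadratic form. Its matrix consists of $N$ diagonal blocks $\rho_c^{1/2}\Delta\rho_c^{1/2}/N$. This matrix has squared Frobenius norm at most $D/N$ and operator norm at most $1/N$. By SI 1(ii), $|\langle\hat\rho_c-\rho_c,\Delta\rangle|\le D/4$ except with probability $2e^{-\kappa ND}$. This gives the first part of (9).

Taking $u=\sqrt{N+d}$ in SI 1(iii), we have $\|\hat\rho_c\|\le6(1+d/N)\le12d/m$, except with probability $e^{-(N+d)/2}$. Since $\hat\rho_c$ has rank at most $m=\min(N,d)$, the second part of (9) follows.

For $N\le d$, (9) already gives $\|\hat\Delta\|_F^2\le Kd^2/N$. For $N\ge d$, take $u=\sqrt d$ in SI 1(iii). Then $\|\hat\rho_c-\rho_c\|\le8\sqrt{d/N}$ except with probability $2e^{-d/2}$. Hence $\|\hat\Delta\|_F\le\sqrt D+16d/\sqrt N$. ∎

## SI 5. The limit set by the data

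We prove the lower bound in Proposition 4. Use $\rho_1=\Sigma_0$ and $\rho_2=\Sigma_t$ from (10), with $O$ drawn from Haar measure. The inputs of class 1 carry no information about $O$. The extra coordinate for odd $d$ is independent of everything else and can be dropped.

After whitening by $\Sigma_0^{-1/2}$, the classes are $\Gamma=\mathcal N(0,I)$ and $\mathcal N(0,I+\tau X)$, where $\tau=4t/\sqrt3$. We take $\kappa_0$ small enough that $\tau^2\le1/2$. For each $O$,

$$\mathrm{KL}(P_2\|P_1)=-\tfrac p2\log(1-\tau^2)\le3D.$$

So every classifier has error at least $\frac14e^{-3D}$.

Now let $\mathcal M_k$ be the law of $k$ inputs of class 2, averaged over $O$, and put $L_k=\mathrm{KL}(\mathcal M_k\|\Gamma^{\otimes k})$. For two independent draws $O,O'$, the product of the corresponding matrices $X$ is $\operatorname{diag}(OO'^T,O^TO')$. Jensen's inequality and SI 1(v) give

$$e^{L_k}\le\mathbb E\det(I-\tau^2U)^{-k},$$

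where $U$ is Haar on $O(p)$.

By the Molien–Weyl formula, the coefficient of $z^j$ in $\mathbb E\det(I-zU)^{-k}$ is the dimension of the space of $O(p)$-invariant homogeneous polynomials of degree $j$ in $k$ vectors. These invariants are generated by the $k(k+1)/2$ inner products [16]. So the series is dominated coefficientwise by $(1-z^2)^{-k(k+1)/2}$, and $L_k\le k(k+1)\tau^4$.

With $n=2N$ training inputs, classifying a new input is a test between $\mathcal M_{n+1}$ and $\mathcal M_n\otimes\Gamma$. Their divergence is $L_{n+1}-L_n$. This increment is the expected divergence from $\Gamma$ of the conditional law of one input given $n$ others. It is nonnegative, and it is nondecreasing in $n$ by exchangeability and convexity. Thus

$$L_{n+1}-L_n\le L_{2n}/n\le2(2n+1)\tau^4\le KND^2/d^2.$$

By SI 1(iv), the error averaged over $O$ is at least $\frac14\exp(-KND^2/d^2)$. Some $O$ attains this bound, and combining it with the first bound proves the claim. ∎

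## SI 6. Fluctuations of the whitening readout

We bound the moment generating function of $Y$ in Theorem 5. Its diagonal part $\sum_iM_{ii}(|g_i|-\beta)$ is centered and $\|M\|_F$-Lipschitz in $g$. So its moment generating function is at most $\exp(Ku^2\|M\|_F^2)$.

For the off-diagonal part we use the usual decoupling argument [13]. Let $\mathcal I$ be a uniformly random set of coordinates, and let $M_{\mathcal I}$ be the submatrix with rows in $\mathcal I$ and columns outside it. The off-diagonal part equals

$$4\,\mathbb E_{\mathcal I}\left[\operatorname{sgn}(g_{\mathcal I})^TM_{\mathcal I}\,g_{\mathcal I^c}\right].$$

For fixed $\mathcal I$, the signs are independent of $g_{\mathcal I^c}$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ bound the moment generating function by

$$\mathbb E\exp\left(8u^2\|M_{\mathcal I}\,g_{\mathcal I^c}\|^2\right)\le\exp\left(16u^2\|M\|_F^2\right),$$

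provided $32u^2\|M\|^2\le1$. Combining the two parts by Cauchy–Schwarz, and using $\|M\|\le\sqrt5$, we get $\mathbb Ee^{uY}\le\exp(Ku^2\|M\|_F^2)$ for $|u|\le\kappa$. ∎
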